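# How Far Variance Reduction Can Accelerate Highly-Smooth Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex-strongly-convex bilevel problems that are $p$th-order smooth in the lower-level variable, the F²SA-$p$ method of Chen, Li, Chayti and Zhang finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4-2/p})$ stochastic gradients. They asked whether variance reduction improves this rate. We determine how far it does, for fixed $p$, fixed problem constants, bounded noise, and total dimension $d\gtrsim\log^2(1/\epsilon)$.

If the sample losses have Lipschitz gradients, the optimal complexity is $\Theta(\epsilon^{-3-1/p})$. If they are only jointly weakly convex, it is $\tilde\Theta(\epsilon^{-3-2/p}\min\{\sqrt d,\epsilon^{-1}\})$ for single-pass algorithms, which may evaluate a sample at many points but never return to it. Algorithms that may return to these samples need only $\tilde O(d^{9/2}\epsilon^{-3-1/p})$ gradients, which is nearly optimal in polylogarithmic dimension. With no curvature condition on the samples, the complexity remains $\Theta(\epsilon^{-4-2/p})$ under any form of reuse. The lower bounds hold for randomized algorithms, with a scalar lower-level variable and exact upper-level gradients.

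## 1 Introduction

Hyper-parameter tuning, data reweighting and meta-learning all optimize one set of parameters through the training of another. They lead to the problem

$$\min_{x\in\mathbb R^{d_x}}\varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),$$

where $f$ may be nonconvex and $g$ is strongly convex in $y$. The hyper-gradient is

$$\nabla\varphi(x)=\nabla_xf+\nabla^2_{xy}g\,v^*(x),\qquad v^*(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{1}$$

with all derivatives taken at $(x,y^*(x))$. We count the stochastic first-order oracle (SFO) calls needed to make $\|\nabla\varphi\|$ at most $\epsilon$.

A first-order method has to recover the Hessians in (1) from differences of noisy gradients. Chen et al. (2026) showed that $p$th-order smoothness in $y$ permits a finite difference of width $\nu\asymp\epsilon^{1/p}$. This multiplies the variance by $\nu^{-2}$ and gives F²SA-$p$ its complexity of $\tilde O(\epsilon^{-4-2/p})$. Pan and Yang (2026) and Wu et al. (2026) then proved that the exponent is optimal when the noise has bounded variance and each sample is evaluated once.

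In a learning problem, however, a sample is a loss function. It can be evaluated at several nearby points, and part of the noise then cancels. Chen et al. (2026) left open what such variance reduction adds to high-order smoothness. The lower bounds just cited do not answer this, since their oracles rely on rare spikes of size $\epsilon^{-1-1/p}$.

We show that the answer depends on the curvature of the sample losses.

1. **Curvature bounded on both sides.** The optimal complexity is $\Theta(\epsilon^{-3-1/p})$. It is below $\epsilon^{-4}$ for every $p\ge2$, but no finite $p$ gives the single-level rate $\epsilon^{-3}$.
2. **Curvature bounded below.** Here the samples may have kinks, as the hinge and absolute losses do. Single-pass algorithms have complexity $\tilde\Theta(\sqrt d\,\epsilon^{-3-2/p})$ until this reaches the rate of F²SA-$p$ at $d=\epsilon^{-2}$. In polylogarithmic dimension, returning to old samples lowers the complexity to $\tilde\Theta(\epsilon^{-3-1/p})$. For $d\ge\epsilon^{-2/p}$ it saves at most logarithmic factors.
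3. **No curvature bound.** The exponent of F²SA-$p$ cannot be improved, even with bounded noise, unrestricted reuse and polylogarithmic dimension.

| Oracle | Access to samples | Complexity | Reference |
|---|---|---|---|
| bounded variance | single-pass | $\tilde O(\epsilon^{-4-2/p})$ | Chen et al. (2026) |
| bounded variance | one call each | $\Theta(\epsilon^{-4-2/p})$ | Pan and Yang (2026); Wu et al. (2026) |
| bounded | single- or multi-pass | $\Theta(\epsilon^{-4-2/p})$ | Theorems 3.1, 4.1 |
| weakly convex | single-pass | $\tilde\Theta(\epsilon^{-3-2/p}\min\{\sqrt d,\epsilon^{-1}\})$ | Theorems 3.1, 4.1 |
| weakly convex, $d=\mathrm{polylog}(1/\epsilon)$ | multi-pass | $\tilde\Theta(\epsilon^{-3-1/p})$ | Theorems 3.2, 4.1 |
| smooth | single- or multi-pass | $\Theta(\epsilon^{-3-1/p})$ | Theorems 3.1, 4.1 |

*Table 1: SFO complexity of $p$th-order smooth bilevel problems. The last four rows use the oracles of Definition 2.2 and assume $d\ge C\log^2(1/\epsilon)$.*

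**Open problems.** For multi-pass algorithms with weakly convex samples, our bounds do not match when $d$ lies between polylogarithmic and $\epsilon^{-2/p}$. The single-pass bounds for these samples differ by a factor of at most $\log^2(1/\epsilon)$. We do not track the dependence of constants on $p$ or on the condition number.

**Notations.** We write $z=(x,y)$ and $d=d_x+d_y$. Norms are Euclidean or operator norms, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The constants $c,C$, and those hidden in $O,\Omega,\Theta,\asymp$, depend only on the fixed parameters of Section 2.1. They never depend on $d$ or $\epsilon$. A tilde hides powers of $\log(d/\epsilon)$.

## 2 Preliminaries

A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$. Throughout, $\epsilon$ is below a sufficiently small constant.

### 2.1 Problem Setup

Fix an integer $p\ge1$ and positive parameters $L_0,\dots,L_{p+1},\mu,\Delta,R,\sigma,\rho$ with $\mu<L_1\le\rho$. The function class is that of Chen et al. (2026).

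**Definition 2.1** ($p$th-order smooth problems). The pair $(f,g)$ belongs to $\mathcal F_p$ if:

1. $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le R$.
2. In the variable $y$, $g$ is $\mu$-strongly convex and $f$ is $L_0$-Lipschitz.
3. In the variable $z$, $\nabla f$ and $\nabla g$ are $L_1$-Lipschitz, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L_2$-Lipschitz.
4. For $1\le k\le p-1$, $\partial_y^k\nabla f$ is $L_{k+1}$-Lipschitz, and $\partial_y^{k+1}\nabla g$ is $L_{k+2}$-Lipschitz in $y$.

A sample $\zeta$ determines losses $f(\cdot;\zeta)$ and $g(\cdot;\zeta)$ with means $f$ and $g$. Their (sub)gradients $F(z;\zeta)$ and $G(z;\zeta)$ are unbiased for $\nabla f(z)$ and $\nabla g(z)$. We study three nested oracle classes.

**Definition 2.2** (Oracles). An oracle is

- *bounded* if $\|F(z;\zeta)-\nabla f(z)\|\le\sigma$ and $\|G(z;\zeta)-\nabla g(z)\|\le\sigma$ for all $z,\zeta$;
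- *weakly convex* if it is bounded and both sample losses become convex in $z$ after adding $\frac\rho2\|z\|^2$;
- *smooth* if it is bounded and $F(\cdot;\zeta)$ and $G(\cdot;\zeta)$ are $\rho$-Lipschitz for all $\zeta$.

**Definition 2.3** (Algorithms). Let $\zeta_1,\zeta_2,\dots$ be independent samples. An SFO call chooses $(z,i)$ and receives $F(z;\zeta_i)$ and $G(z;\zeta_i)$. Each choice, and the output, is a measurable function of all earlier replies and of private randomness. An algorithm is *single-pass* if its indices $i$ never decrease. A *multi-pass* algorithm has no such restriction. The cost is the expected number of calls, in the worst case over problems and oracles.

**Example 2.1** (Learn-to-regularize with a robust loss). Let $\zeta=(a,b)$ and $g(x,y;\zeta)=|\langle a,y\rangle-b|+\sum_ie^{x_i}y_i^2$. Suppose that $a$ is bounded and that $b$ has a conditional density which, with its derivatives, is uniformly bounded. On bounded sets, the population loss is then smooth to every order. The sample losses are Lipschitz and weakly convex there, but not differentiable.

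### 2.2 Comparison to Previous Works

**Bounded variance.** Kwon et al. (2023) introduced F²SA, and Kwon et al. (2024) obtained the rate $\epsilon^{-6}$ for $p=1$. Gu et al. (2026b) and Zhang et al. (2026) proved lower bounds of this order with explicit condition numbers. The lower bounds of Pan and Yang (2026) and Wu et al. (2026) for general $p$ use dimensions $\tilde O(\epsilon^{-6-2/p})$ and $\tilde O(\epsilon^{-2})$, respectively.

**Smooth samples.** For $p=1$, mean-squared smoothness of the stochastic gradients gives the rate $\epsilon^{-4}$ (Kwon et al., 2024; see also Gu et al., 2026a). Kwon et al. prove a matching lower bound for an oracle that is reliable only near $y^*(x)$. The rate $\tilde O(\epsilon^{-3})$ is known when the sample *Hessians* are also Lipschitz (Khanduri et al., 2021; Yang et al., 2023). Theorem 4.1 shows that no finite order of population smoothness in $y$ can replace that assumption.

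**Reuse of samples.** Common random numbers are a classical way to improve finite differences (L'Ecuyer and Perron, 1994). In single-level optimization, the dimension-free rates $\epsilon^{-4}$ and $\epsilon^{-3}$ are unchanged when the algorithm may return to old samples (Arjevani et al., 2023). Theorems 3.2 and 4.1 exhibit a class where this permission changes the exponent.

## 3 Variance-Reduced Finite Differences

### 3.1 Hyper-Gradient Approximation with a Shared Sample

Let $\delta\asymp\epsilon$ be a power of two, chosen as a sufficiently small multiple of $\epsilon$, and set $\nu=\delta^{1/p}$. Take the coefficients $\alpha_j$, $-\lfloor p/2\rfloor\le j\le\lceil p/2\rceil$, of Chen et al. (2026, Lemma 3.1). They are determined by $\sum_j\alpha_jj^k=\mathbb 1[k=1]$ for $0\le k\le p$.

Following Yang et al. (2023) and Pan and Yang (2026), we take differences along an auxiliary vector $v\approx v^*(x)$. For $w=(x,y,v)$, define $U=(U^x,U^y,U^v)$ by

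$$U^y(w;\zeta)=G_y(x,y;\zeta),\qquad (U^x,U^v)(w;\zeta)=F(x,y;\zeta)+\frac1\nu\sum_j\alpha_jG(x,y+j\nu v;\zeta).$$

One evaluation takes $p+1$ calls to the same sample. It approximates the field $\mathcal U$ given by

$$\mathcal U^x=\nabla_xf+\nabla^2_{xy}g\,v,\qquad\mathcal U^y=\nabla_yg,\qquad\mathcal U^v=\nabla_yf+\nabla^2_{yy}g\,v.$$

We only use points of $\mathcal W=\{w:\|v\|\le L_0/\mu+1\}$. On this set $\mathcal U$ is $C$-Lipschitz. Since $\partial_y^p\nabla g$ is Lipschitz in $y$, Taylor's theorem gives, for $\bar U(w)=\mathbb EU(w;\zeta)$,

$$\|\bar U(w)-\mathcal U(w)\|\le C\nu^p=C\delta.\tag{2}$$

The next lemma says that convex samples inherit some regularity from their mean.

**Lemma 3.1.** Suppose the oracle is weakly convex.

(a) For all $z,z'$, we have $\mathbb E\|G(z;\zeta)-G(z';\zeta)\|\le C\sqrt d\,\|z-z'\|$, and likewise for $F$.

(b) For every $w$ and $r>0$, $O(d)$ calls to $\zeta$ yield a number $S(w,r;\zeta)>0$ such that

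$$\sup_{\|w'-w\|\le r}\|U(w';\zeta)-U(w;\zeta)\|\le\frac{S(w,r;\zeta)}\nu,\qquad\mathbb ES(w,r;\zeta)\le Cd^2r.$$

### 3.2 The Proposed Algorithm

> **Algorithm 1.** Set $w_0=0$ and $T=\delta^{-2}$. For $t=0,\dots,T-1$, form an estimate $\hat U_t$ of $\mathcal U(w_t)$ and update
> $$x_{t+1}=x_t-\delta\frac{\hat U_t^x}{\|\hat U_t^x\|},\qquad y_{t+1}=y_t-\frac{\hat U^y_t}{L_1},\qquad v_{t+1}=\Pi\Big(v_t-\frac{\hat U_t^v}{L_1}\Big).$$
> Here $\Pi$ projects onto the ball of radius $L_0/\mu$, and $0/0=0$. Return a uniformly random point among $x_0,\dots,x_{T-1}$.

**The single-pass estimator.** Each time $t$ is either a *root* or has a *parent* $t^-<t$. Every chain of parents reaches a root within $J$ steps.

- At a root, $\hat U_t$ averages $1+\lfloor\mathsf v/\delta^2\rfloor$ fresh copies of $U(w_t;\zeta)$.
- Otherwise, $\hat U_t$ is $\hat U_{t^-}$ plus the average of $1+\lfloor J\mathsf v/\delta^2\rfloor$ fresh copies of $U(w_t;\zeta)-U(w_{t^-};\zeta)$.

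In each case $\mathsf v$ is the bound from Appendix C on the variance of one copy. For smooth oracles we choose parents as in SPIDER (Fang et al., 2018). For weakly convex oracles we use a binary tree, as Arora et al. (2023) do in private optimization.

**The multi-pass estimator.** A sample with a kink matters mainly while the iterates are near that kink. We use Lemma 3.1(b) to identify such samples at successively finer scales and to subsample the others.

Let $J=\log_2(1/\delta)$ and $r_k=C_02^k\delta$ for a suitable constant $C_0$. For a tuple of points $(w^0,\dots,w^J)$, a sample $\zeta$ and an independent uniform $\upsilon\in[0,1]$, set

$$\pi_k=\min\Big\{1,\min_{k\le l\le J}S(w^l,r_l;\zeta)\Big\},$$

$$Z=U(w^J;\zeta)+\sum_{k=1}^J\frac{\mathbb 1[\upsilon\le\pi_k]}{\pi_k}\big(U(w^{k-1};\zeta)-U(w^k;\zeta)\big).\tag{3}$$

This is a randomly truncated telescoping sum in the manner of Rhee and Glynn (2015), with survival probabilities computed from the sample.

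Draw $n$ pairs $(\zeta_i,\upsilon_i)$ once, with $n$ given in (7), and let $\hat U_t$ be the average of (3) over them. The tuple is chosen as follows. Let $\bar w_t$ be the point nearest to $w_t$ on the grid of mesh $\delta/\sqrt d$. For $t<2^J$, take every $w^k=\bar w_t$. For $t\ge2^J$, take $w^k=\bar w_{2^k\lfloor t/2^k\rfloor}$.

### 3.3 Complexity Analysis

Both estimators are analyzed through one deterministic statement.

**Lemma 3.2.** Let $\mathrm{err}_t=\|\hat U_t-\mathcal U(w_t)\|$ and $\theta=1-\mu/(2L_1)$. Every run of Algorithm 1 on a problem in $\mathcal F_p$ satisfies

$$\|w_{t+1}-w_t\|\le C\Big(\theta^t+\delta+\sum_{s\le t}\theta^{t-s}\mathrm{err}_s\Big),\qquad\frac1T\sum_{t<T}\|\nabla\varphi(x_t)\|\le C\Big(\delta+\frac1T\sum_{t<T}\mathrm{err}_t\Big).$$

**Theorem 3.1** (Single-pass upper bounds). On $\mathcal F_p$, in any dimension, a single-pass algorithm finds an $\epsilon$-stationary point at cost

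- $O(\epsilon^{-4-2/p})$ for bounded oracles;
- $O(\sqrt d\,\epsilon^{-3-2/p}\log^2(1/\epsilon))$ for weakly convex oracles;
- $O(\epsilon^{-3-1/p})$ for smooth oracles.

The last bound needs only bounded variance and mean-squared smoothness, that is, $\mathbb E\|G(z;\zeta)-G(z';\zeta)\|^2\le\rho^2\|z-z'\|^2$ and the same for $F$.

The first bound is known (Pan and Yang, 2026; Wu et al., 2026) and is included for comparison.

**Theorem 3.2** (Multi-pass upper bound). On $\mathcal F_p$ with a weakly convex oracle, a multi-pass algorithm finds an $\epsilon$-stationary point with $\tilde O(d^{9/2}\epsilon^{-3-1/p})$ calls.

## 4 Lower Bounds

**The construction.** We build a smooth function $V$ that stores a long sequence of random sign vectors, called *keys*, in logarithmically many groups of coordinates. Normally, reaching one key makes the gradient reveal the next. At $M$ places this guidance is removed from $V$ and put into a bounded function $H$. Up to constants, the bilevel instance is

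$$f=\delta r\,V(x/r)+y,\qquad g=\tfrac12\|z\|^2+\delta r\nu\tanh(y/\nu)H(x/r),\qquad M\asymp\frac1{\delta r},$$

where $\delta\le r\le\nu$. The function $H$ contributes a term of size $\delta$ to $\nabla\varphi$, but only one of size $\delta\nu$ to $\nabla g$. Noise of variance $\varsigma^2$ therefore hides each missing key for about $\varsigma^2/(\delta\nu)^2$ calls.

The oracle class limits how much noise can vary at the length scale $r$. Bounded oracles allow $\varsigma^2\asymp1$, and smooth oracles allow $\varsigma^2\asymp r^2$. Convex samples that perturb one random coordinate allow $\varsigma^2\asymp\min\{1,r\sqrt d\}$. Optimizing over $r$ gives the following theorem, proved in Appendices E and F.

**Theorem 4.1** (Lower bounds). Let $d\ge C\log^2(1/\epsilon)$ for a sufficiently large $C$. Finding an $\epsilon$-stationary point on $\mathcal F_p$ with $d_x=d-1$ and $d_y=1$ has cost

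(a) $\Omega(\epsilon^{-4-2/p})$ for bounded oracles and multi-pass algorithms;

(b) $\Omega(\epsilon^{-3-1/p})$ for smooth oracles and multi-pass algorithms;

(c) $\Omega(\epsilon^{-3-2/p}\min\{\sqrt d,\epsilon^{-1}\})$ for weakly convex oracles and single-pass algorithms;

(d) $\Omega(\epsilon^{-3-2/p}\min\{d\epsilon^{1/p},\sqrt d,\epsilon^{-1}\})$ for weakly convex oracles and multi-pass algorithms.

In all hard instances $F=\nabla f$ is exact. In (b)–(d), every lower-level sample loss is $\mu$-strongly convex jointly in $(x,y)$.

**Comparison to other lower bounds.** Gated chains are due to Carmon et al. (2020) and Arjevani et al. (2023). Moving a bounded part of a chain into a scalar lower level is the idea of Pan and Yang (2026) and Wu et al. (2026), who use a sine where we use $\tanh$. Hiding a key behind slightly biased signs follows Peng et al. (2026).

A backward drift away from a hidden path goes back to Hirsch et al. (1989) and Vavasis (1993). For exact oracles, $\Omega(\epsilon^{-2})$ is now known even in fixed dimension (arXiv:2612.39689; see also arXiv:2612.42959). We build our own chain because we need all noisy links to act on the same two groups of coordinates. One correction with bounded gradient can then make a sample convex at all links simultaneously.

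## 5 Conclusions and Future Works

With smooth samples, variance reduction lowers the exponent of F²SA-$p$ from $4+2/p$ to exactly $3+1/p$. With merely bounded noise it does not lower the exponent. Weakly convex samples lie in between, and their complexity depends on the dimension and on whether samples can be revisited. The main remaining question is whether the factor $d^{9/2}$ in Theorem 3.2 can be reduced to $d$, which would make Theorem 4.1(d) tight up to logarithms.

## A Proof of Lemma 3.1

Let $\psi_\zeta$ be either sample loss plus $\frac\rho2\|\cdot\|^2$, and write $\nabla\psi_\zeta$ for the subgradient obtained from the oracle. Then $\psi_\zeta$ is convex, and its mean has an $L$-Lipschitz gradient with $L=L_1+\rho$.

**Part (a).** Convolve $\psi_\zeta$ with a smooth, compactly supported probability density. At each point, the resulting Hessian satisfies $A_\zeta\succeq0$ and $\mathbb EA_\zeta\preceq LI$. For a unit vector $u$ we have $\|A_\zeta u\|^2\le\operatorname{tr}(A_\zeta)\,u^\top A_\zeta u$. By Cauchy–Schwarz, $\mathbb E\|A_\zeta u\|\le L\sqrt d$. Integrating along the segment from $z$ to $z'$ proves the bound for the mollified gradients.

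At a fixed point, $\psi_\zeta$ is almost surely differentiable, because the jumps of its $d$ partial derivatives are nonnegative and have mean zero. There, the mollified gradients converge to $\nabla\psi_\zeta$ as the support of the density shrinks. Fatou's lemma transfers the bound to $\nabla\psi_\zeta$. Removing the quadratic adds at most $\rho\|z-z'\|$.

**Part (b).** Let $\bar r=2\sqrt d\,r$, let $\mathbf e_i$ be the coordinate vectors, and define

$$S_\psi(z,r)=2\sqrt d\sum_{i=1}^d\big\langle\nabla\psi_\zeta(z+\bar r\mathbf e_i)-\nabla\psi_\zeta(z-\bar r\mathbf e_i),\mathbf e_i\big\rangle.$$

The summands are nonnegative, and $\mathbb ES_\psi\le8Ld^2r$.

The function $D(\cdot)=\psi_\zeta(\cdot)-\psi_\zeta(z)-\langle\nabla\psi_\zeta(z),\cdot-z\rangle$ is convex and nonnegative. By the subgradient inequality, $D(z+\bar r\mathbf e_i)+D(z-\bar r\mathbf e_i)$ is at most $\bar r$ times the $i$th summand. Hence $D\le rS_\psi$ at the points $z\pm\bar r\mathbf e_i$. Their convex hull contains the ball of radius $2r$ about $z$, so $0\le D\le rS_\psi$ on that ball. The subgradients of $D$ on the ball of radius $r$ therefore have norm at most $S_\psi$. That is,

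$$\|\nabla\psi_\zeta(z')-\nabla\psi_\zeta(z)\|\le S_\psi(z,r)\qquad\text{whenever }\|z'-z\|\le r.$$

Each map $z_j(w)=(x,y+j\nu v)$ is $(p+1)$-Lipschitz. We may thus take

$$S(w,r;\zeta)=C\Big(r+\sum_{\psi,j}S_\psi\big(z_j(w),(p+1)r\big)\Big).\qquad\blacksquare$$

## B Proof of Lemma 3.2

By Definition 2.1 and (1), the maps $y^*$, $v^*$ and $\nabla\varphi$ are $C$-Lipschitz, and $\|v^*\|\le L_0/\mu$. Put $A_t=\|y_t-y^*(x_t)\|$ and $B_t=\|v_t-v^*(x_t)\|$. Both are $O(1)$ at $t=0$.

An exact gradient step in $y$ contracts by $1-\mu/L_1$. So does an exact step in $v$ at $y=y^*(x)$, because $\mathcal U^v(x,y^*,v)=\nabla^2_{yy}g\,(v-v^*)$. Since $\|x_{t+1}-x_t\|\le\delta$,

$$A_{t+1}\le(1-\mu/L_1)A_t+C(\mathrm{err}_t+\delta),\qquad B_{t+1}\le(1-\mu/L_1)B_t+C(A_t+\mathrm{err}_t+\delta).$$

For a large constant $C'$, the quantity $E_t=C'A_t+B_t$ therefore satisfies $E_{t+1}\le\theta E_t+C(\mathrm{err}_t+\delta)$. Moreover $\mathcal U(x,y^*,v^*)=(\nabla\varphi(x),0,0)$, so

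$$\|w_{t+1}-w_t\|+\|\hat U^x_t-\nabla\varphi(x_t)\|\le C(E_t+\mathrm{err}_t+\delta).\tag{4}$$

Unrolling the recursion proves the first claim.

The normalized step satisfies

$$\varphi(x_{t+1})\le\varphi(x_t)-\delta\|\nabla\varphi(x_t)\|+2\delta\|\hat U_t^x-\nabla\varphi(x_t)\|+C\delta^2.$$

Summing over $t$, dividing by $\delta T=1/\delta$ and applying (4) proves the second claim. ∎

## C Proof of Theorem 3.1

**Variance bounds.** Bounded variance of $F$ and $G$ gives $\operatorname{Var}U(w;\zeta)\le C/\nu^2$. For any random vector with $\|X-\mathbb EX\|\le b$,

$$\operatorname{Var}X=\mathbb E\langle X-\mathbb EX,X\rangle\le b\,\mathbb E\|X\|.\tag{5}$$

For a weakly convex oracle, (5) and Lemma 3.1(a) give

$$\operatorname{Var}\big(U(w;\zeta)-U(w';\zeta)\big)\le C\sqrt d\,\|w-w'\|/\nu^2.$$

Under mean-squared smoothness this variance is at most $C\|w-w'\|^2/\nu^2$. In that case also $\operatorname{Var}U(w;\zeta)\le C$, because $\sum_j\alpha_j=0$ and the evaluation points lie within $O(\nu)$ of each other.

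**Accuracy.** The error $\hat U_t-\bar U(w_t)$ is the sum of the batch errors along the chain of parents of $t$. These are martingale differences. The root contributes conditional variance at most $\delta^2$, and each of the at most $J$ other batches contributes at most $\delta^2/J$. Together with (2), this gives $\mathbb E\,\mathrm{err}_t^2\le C\delta^2$.

By Lemma 3.2 the output is $C\delta$-stationary. The same lemma and Minkowski's inequality give $\mathbb E\|w_{t+1}-w_t\|^2\le C(\theta^t+\delta)^2$. Thus

$$\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2\le C,\qquad\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|\le C/\delta.\tag{6}$$

**Total complexity.** For bounded oracles, make every time a root. The cost is $O(T\delta^{-2}\nu^{-2})$.

For smooth oracles, let $J=\lceil\nu/\delta\rceil$. Make the multiples of $J$ roots, and otherwise set $t^-=t-1$. By (6), the cost is

$$O\Big(T+\frac{T/J+1}{\delta^2}+\frac J{\delta^2\nu^2}\Big)=O(\delta^{-3}\nu^{-1}).$$

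For weakly convex oracles, let $0$ be the only root and let $J=\log_2T$. Obtain $t^-$ from $t$ by subtracting the largest power of two that divides $t$. Intervals $(t^-,t]$ of equal length are disjoint, so $\sum_t\|w_t-w_{t^-}\|\le J\sum_t\|w_{t+1}-w_t\|$. By (6), the cost is

$$O\big(T+\delta^{-2}\nu^{-2}+J^2\sqrt d\,\delta^{-3}\nu^{-2}\big).\qquad\blacksquare$$

## D Proof of Theorem 3.2

Rounding moves $w_t$ by at most $\delta$. By (2), there is a constant $C_1$ with $\|\bar U(\bar w_t)-\mathcal U(w_t)\|\le(C_1-1)\delta$.

Suppose $\mathrm{err}_s\le C_1\delta$ for all $s<t$. Then Lemma 3.2 gives a constant $C_2$ such that $\|\bar w_s\|\le C_2/\delta$ for $s\le t$, and $\|w_{s+1}-w_s\|\le C_2\delta$ for $2^J\le s<t$. Set $C_0=C_2+2$.

Call a tuple *admissible* if it consists of grid points in $\mathcal W$ of norm at most $C_2/\delta$, and $\|w^k-w^l\|\le r_l$ whenever $k\le l$. Under the supposition above, the tuple used at time $t$ is admissible. There are at most $\exp(CJd\log(d/\delta))$ admissible tuples.

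**One tuple.** Fix an admissible tuple. Averaging (3) over $\upsilon$ and telescoping gives $\mathbb EZ=\bar U(w^0)$.

Put $X_k=U(w^{k-1};\zeta)-U(w^k;\zeta)$. Lemma 3.1(b) gives $\|X_k\|\le2S(w^l,r_l;\zeta)/\nu$ for every $l\ge k$. Bounded noise and $r_J=C_0$ give $\|X_k\|\le C/\nu$. Together these imply $\|X_k\|\le C\pi_k/\nu$.

By Lemma 3.1(a) and $\sum_j\alpha_j=0$, the finite-difference term of $U$ has expected norm at most $C\sqrt d$. The increments of its other terms obey the same bound, so $\mathbb E\|X_k\|\le C\sqrt d$. Hence the $k$th summand in (3) has norm at most $C/\nu$ and second moment

$$\mathbb E\frac{\|X_k\|^2}{\pi_k}\le\frac C\nu\,\mathbb E\|X_k\|\le\frac{C\sqrt d}\nu.$$

By (5), the centered first term of (3) obeys the same two bounds. Consequently $\|Z-\mathbb EZ\|\le CJ/\nu$ and $\operatorname{Var}Z\le CJ^2\sqrt d/\nu$.

**All tuples.** We use the following Bernstein inequality (Pinelis, 1994). If $n$ independent centered vectors have norm at most $b$ and variance at most $\varsigma^2$, their average exceeds $\delta$ in norm with probability at most $2\exp(-n\delta^2/(2\varsigma^2+2b\delta))$. Choose

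$$n=\big\lceil CJ^3d^{3/2}\log(d/\delta)\,\nu^{-1}\delta^{-2}\big\rceil\tag{7}$$

with $C$ large. By a union bound, both of the following hold with probability at least $1-\delta^2$:

1. For every admissible tuple, the average of (3) is within $\delta$ of $\bar U(w^0)$.
2. For every $k$ and every point $w$ of an admissible tuple, at most $Cnd^2r_k$ indices $i$ satisfy $\upsilon_i\le S(w,r_k;\zeta_i)$.

The second statement uses Lemma 3.1(b) and the Chernoff bound. The union bound for it is valid because $n\delta\ge Cd\log(d/\delta)$.

On this event, induction on $t$ shows that every tuple used is admissible and that $\mathrm{err}_t\le C_1\delta$. Lemma 3.2 then bounds the average hyper-gradient norm by $C\delta$.

**Total complexity.** The first $2^J$ iterations cost $O(n/\delta)$ calls. At a later time $t$, process the levels $k\le J$ with $2^k\mid t$ in decreasing order. At level $k$, evaluate $U(\bar w_t;\zeta_i)$ and $S(\bar w_t,r_k;\zeta_i)$ only for the samples with $\upsilon_i\le\pi_{k+1}$, where $\pi_{J+1}=1$. Since $\pi_k\le\pi_{k+1}$, the stored values determine every nonzero term of (3).

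By statement 2, and by $2^J\delta=1$ when $k=J$, one such update takes $O(nd^32^k\delta)$ calls. Level $k$ is updated at most $T/2^k$ times. The total is $O(Jnd^3/\delta)=\tilde O(d^{9/2}\delta^{-3}\nu^{-1})$.

If this budget is exceeded, stop and return $x_0$. Every possible output lies within $1/\delta$ of $x_0$, and $\|\nabla\varphi(x_0)\|^2\le C\Delta$. Its hyper-gradient therefore has norm $O(1/\delta)$, so the exceptional event adds only $O(\delta)$ to the expected norm. ∎

## E A Long Chain in Few Dimensions

All constants in this appendix are numerical.

### E.1 Construction

**Schedule.** Define words by $\mathcal S_0=(0,0)$ and

$$\mathcal S_k=(k,\mathcal S_{k-1},k,\mathcal S_{k-1},k,\mathcal S_{k-1},k,\mathcal S_{k-1},k).$$

Fix $D\ge1$, let $M=4^D$, and write $\mathcal S_D=(k_1,\dots,k_N)$. Then $N\le4M$, and adjacent letters differ by at most one. Let $n_1<\dots<n_M$ be the starting positions of the copies of $\mathcal S_0$.

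The *block* of position $n$ is the copy of $\mathcal S_{k_n}$ that contains it. If $k_n<D$, its *heir* $h(n)$ is the position immediately after its block. Thus $k_{h(n)}=k_n+1$.

Set $\ell_n=3^{k_n}$, $s_n=\sum_{j\le n}\ell_j$ and $e_n=\ell_n/36$. By induction, the lengths $\ell_j$ in a copy of $\mathcal S_k$ sum to $17\cdot4^k-15\cdot3^k$. Also, for $n<N$,

$$\max\{\ell_n,\ell_{n+1}\}/108\le e_n\le\min\{\ell_n,\ell_{n+1}\}/12.\tag{8}$$

**Registers and keys.** The variable $x$ consists of a scalar clock $s$ and $5D+2$ groups of coordinates, called *registers*. Position $n$ uses register $(k_n,j)$ if it is the $j$th occurrence of the letter $k_n$ in its block. The registers $A=(0,1)$ and $B=(0,2)$ have dimension $m$. All others have dimension $m_0\le m$. Every position $n_i$ uses $A$, and every position $n_i+1$ uses $B$.

In a register of level $k$ and dimension $m'$, we use the rescaled coordinates $t_j=2^{-k}\sqrt{m'}\,x_j$. Each position $n\ge2$ has a key $u^n\in\{\pm1\}^{m'}$ for its register. Define

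$$a_n(x)=\frac1{m'}\sum_ju^n_j\tanh t_j,\qquad a_1\equiv1.$$

Then $|a_n|\le1$, $\|\nabla a_n\|\le2^{-k_n}$ and $\|\nabla^2a_n\|\le4^{-k_n}$. We say that $x$ *holds* key $n$ if $a_n(x)>3/4$. The keys are *separated* if $\langle u^{n_i},u^{n_j}\rangle\le m/10$ for all $i\ne j$.

**Gates and weights.** Let $\phi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is $C^2$ and satisfies $0\le\phi'\le15/8$ and $\min\{\phi,1-\phi\}\le\phi'$. Put $\Gamma(a)=\phi(8a-6)$ and $\Gamma_n=\Gamma(a_n)$. This gate is $0$ for $a_n\le3/4$ and $1$ for $a_n\ge7/8$.

Define functions of the clock by $\phi_0\equiv1$ and

$$\phi_n=\phi\Big(\frac12+\frac{s-s_n}{2e_n}\Big),\quad\chi_n=\phi_{n-1}-\phi_n,\quad\tau_n=\phi\Big(\frac{3(s-s_{n-1})}{\ell_n}-1\Big),\quad b_n=\frac{e_n}{48}\,\phi\Big(3-\frac{|s-s_n|}{e_n}\Big).$$

We have $\chi_n\ge0$ and $\int_0^\infty\chi_n=\ell_n$. The function $\tau_n$ rises from $0$ to $1$ in the middle third of $[s_{n-1},s_n]$. The $b_n$ have disjoint supports and satisfy $|b_n'|\le1/24$.

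Each key gains weight during its own interval and later passes all its weight to its heir:

$$\bar W_n=3\ell_n+\sum_{j:h(j)=n}\bar W_j,\qquad W_n(s)=3\int_0^s\chi_n+\tau_n(s)\sum_{j:h(j)=n}\bar W_j-\tau_{h(n)}(s)\bar W_n.$$

The last term is omitted if $k_n=D$. Unrolling the recursion expresses $\bar W_n$ as a sum of $3\ell_j$ over distinct positions of its block. Hence $\bar W_n\le51\cdot4^{k_n}$. Also $0\le W_n\le\bar W_n$, except that $W_1(s)=3s$ for $s<0$.

**The functions.** Let $\iota_n=0$ for $n\in\{n_1,\dots,n_M\}$, and $\iota_n=1$ otherwise. Define

$$\Xi_n=\Gamma_n(2+\iota_na_{n+1})+\Gamma_{n+1}(2+a_n)\in[0,6],$$

$$V=s-\sum_{n\le N}W_n(s)\Gamma_n-\sum_{n<N}b_n(s)\Xi_n+\sum_{\text{registers}}\frac{4^k}{2m'}\sum_j(|t_j|-2)_+^2,\qquad H=\sum_{i=1}^M\Gamma_{n_i}a_{n_i+1}.$$

**Lemma E.1.** Let $\eta=10^{-10}$ and $c_1=10^{-14}$, and suppose the keys are separated.

(a) $\nabla V$ is $C$-Lipschitz, $V(0)=0$, and $V\ge-52M$.

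(b) At each point at most one $\Gamma_{n_i}$ is nonzero. Moreover $|H|\le1$, $\|\nabla H\|\le16$ and $\|\nabla^2H\|\le C$.

(c) If $x$ does not hold key $N$ and $\eta'\in[\eta/2,2\eta]$, then $\|\nabla V(x)-\eta'\nabla H(x)\|\ge c_1$.

### E.2 Proof of Lemma E.1

Call key $n\ge2$ *active* when

$$s_{n-1}-3e_{n-1}\le s\le s_{h(n)}-\ell_{h(n)}/3,$$

with no upper limit if $k_n=D$. At other times $V$ does not involve $a_n$. If $n<n'$ share a register, then $n'>h(n)$. By (8), each register therefore has at most one active key at any time.

**Part (a).** For fixed $s$, the Hessian of $\sum_nW_n\Gamma_n$ in the registers is block diagonal. Its blocks have norm $O(\bar W_n4^{-k_n})=O(1)$. At most six weights vary near any $s$, and they satisfy $|W_n'|=O((4/3)^{k_n})$ and $|W_n''|=O(1)$. Since $\|\nabla a_n\|\le2^{-k_n}$, the second derivatives involving the clock are bounded too.

At most one $b_n$ is nonzero. It satisfies $b_n=O(3^{k_n})$ and $|b_n'|+|b_n''|=O(1)$, so $b_n\Xi_n$ has bounded Hessian. The last term of $V$ has a $1$-Lipschitz gradient. This proves smoothness.

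Clearly $V(0)=0$. For $s<0$ we have $V\ge-2s>0$. For $s\ge0$, the transfers cancel in $\sum_nW_n$, which is thus at most $3s_N\le51M$. Also $\sum_nb_n\Xi_n\le M$.

**Part (b).** If $a_{n_i},a_{n_j}>3/4$ with $i\ne j$, Cauchy–Schwarz gives $3/2<\|u^{n_i}+u^{n_j}\|/\sqrt m\le\sqrt{2.2}$, which is false. The bounds on $H$ follow, using $\Gamma'\le15$.

**Part (c).** We first bound the gradient in one register. For an active key $n$, let $\lambda_n=-\partial V/\partial a_n$, treating the $a_n$ as independent variables. Every contribution to $\lambda_n$ is nonnegative. With $o_j=u_j^nt_j$, the coordinates of its register satisfy

$$-\sqrt{m'}\,u_j^n\frac{\partial V}{\partial x_j}=2^{-k_n}\lambda_n\operatorname{sech}^2o_j-2^{k_n}\operatorname{sign}(o_j)(|o_j|-2)_+.$$

If $o_j\le2$, the right side is at least $\min\{2^{-k_n}\lambda_n,1\}/102$. For $o_j\ge-3$ this follows from $\operatorname{sech}^23>1/102$, and for $o_j<-3$ it follows from the second term. If $a_n\le7/8$, at least $m'/25$ coordinates have $o_j\le2$, because $\tanh2>0.96$. Therefore

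$$a_n\le7/8\quad\Longrightarrow\quad\|\nabla_{\text{register of }n}V\|\ge\min\{2^{-k_n}\lambda_n,1\}/510.\tag{9}$$

If $\|\nabla V\|>10^{-8}$, the claim follows from $\|\nabla H\|\le16$. Assume therefore that $\|\nabla V\|\le10^{-8}$. By (9), every active key satisfies

$$a_n>7/8\quad\text{or}\quad\lambda_n\le10^{-5}\,2^{k_n}.\tag{10}$$

*Step 1: the clock satisfies $|s-s_n|\le2e_n$ for some $n<N$.* Suppose not. Then $s_{n-1}+2e_{n-1}<s<s_n-2e_n$ for some $n$, where the lower limit is dropped if $n=1$ and the upper limit is dropped if $n=N$. In this range,

$$\partial_sV=1-3\chi_n\Gamma_n-\tau_n'\sum_{j:h(j)=n}\bar W_j(\Gamma_n-\Gamma_j)+E,\qquad|E|\le1/4,$$

where $E$ comes from the terms $b_j'\Xi_j$. If $n=N$, then $\Gamma_N=0$ and $\partial_sV\ge3/4$. If $n=1$, the sum is empty and $\partial_sV\le-7/4$.

Otherwise $\chi_n=1$ and $W_n\ge3e_{n-1}\ge3^{k_n}/36$. Since $\lambda_n\ge W_n\Gamma'(a_n)$, (10) gives

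$$\min\{\Gamma_n,1-\Gamma_n\}\le36\cdot10^{-5}(2/3)^{k_n}.$$

On the other hand, $3+\tau_n'\sum_{j:h(j)=n}\bar W_j\le309(4/3)^{k_n}$. The product of these two bounds is less than $1/4$. Hence $\partial_sV\ge1/2$ if $\Gamma_n\le1/2$, and $\partial_sV\le-3/2$ if $\Gamma_n>1/2$. Each case contradicts $\|\nabla V\|\le10^{-8}$.

*Step 2: this $n$ is one of the $n_i$.* On the interval from Step 1, we have $\chi_n+\chi_{n+1}=1$ and

$$\partial_sV=1-3(\chi_n\Gamma_n+\chi_{n+1}\Gamma_{n+1}).$$

By (8), $b_n=e_n/48\ge3^k/5184$ for both $k=k_n$ and $k=k_{n+1}$. The term $b_n\Xi_n$ contributes at least $b_n(\Gamma'(a_n)+\Gamma_{n+1})$ to $\lambda_n$, and at least $b_n\iota_n\Gamma_n$ to $\lambda_{n+1}$. So (10) gives

$$a_n\le\tfrac78\ \Rightarrow\ \Gamma'(a_n)+\Gamma_{n+1}\le0.1,\qquad a_{n+1}\le\tfrac78\ \Rightarrow\ \iota_n\Gamma_n\le0.1.$$

If $\Gamma_n<1/2$, the first implication gives $\Gamma_n+\Gamma_{n+1}\le0.1$, so $\partial_sV\ge0.7$. If $a_{n+1}>7/8$, it forces $a_n>7/8$, so $\partial_sV=-2$. Both are impossible. Hence $\Gamma_n\ge1/2$ and $a_{n+1}\le7/8$, and the second implication gives $\iota_n=0$.

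*Step 3: $H$ supplies the missing gradient.* By part (b), $\Gamma_n$ is the only nonzero gate in $H$. The gradient of $V-\eta'H$ in register $B$ is thus that of $V$, with $\lambda_{n+1}$ replaced by $\lambda_{n+1}+\eta'\Gamma_n\ge\eta/4$. The calculation behind (9) bounds its norm below by $\eta/2040\ge c_1$. ∎

## F Proof of Theorem 4.1

Let $\bar\mu=(\mu+L_1)/2$, let $\gamma>0$ be a sufficiently small constant, and put $\gamma'=L_0\gamma/(\bar\mu\eta)$. In this appendix,

$$\delta=\frac{2\epsilon}{c_1\gamma'},\qquad\nu=\delta^{1/p},\qquad m=\min\{\lfloor d/4\rfloor,\lfloor\delta^{-2}\rfloor\},\qquad m_0=\lceil C\log(1/\delta)\rceil.$$

We use a random *mask* $\omega\in\mathbb R_+^m$ with $\mathbb E\omega_j=1$. The *dense* mask is the all-ones vector. The *sparse* mask with parameter $q\in(0,1]$ is zero with probability $1-q$. Otherwise it equals $m/q$ in one uniformly random coordinate and is zero elsewhere. Let $\bar k$ be the expected support size, which is $m$ for the dense mask and $q$ for the sparse one.

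The four cases use the following length scale $r$ and bias $\beta$.

| Case | Mask | $r$ | $\beta$ | $\dfrac{m}{\delta r\bar k\beta^2}$ |
|---|---|---|---|---|
| (a) | dense | $\delta$ | $\delta\nu$ | $\delta^{-4}\nu^{-2}$ |
| (b) | dense | $\nu$ | $\delta\nu/r$ | $\delta^{-3}\nu^{-1}$ |
| (c) | sparse, $q=r\sqrt m$ | $\min\{\nu,m^{-1/2}\}$ | $\delta\nu/r$ | $\sqrt m\,\delta^{-3}\nu^{-2}$ |
| (d) | sparse, $q=1$ | $\min\{\nu,m^{-1/2}\}$ | $\delta\nu/r$ | $\min\{m\nu,\sqrt m\}\,\delta^{-3}\nu^{-2}$ |

In every case $\delta\le r\le\nu$ and $\beta\le\nu$. The last column has the order claimed in the theorem.

Let $M$ be the largest power of four not exceeding $1/(\delta r)$. The chain and $y$ together use $2+2m+5Dm_0$ coordinates. The assumption on $d$ ensures that this is at most $d$ and that $m\ge m_0$. The functions $V$ and $H$ ignore any remaining coordinates.

### F.1 The Bilevel Instance

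For separated keys, define

$$f(x,y)=\gamma'\delta r\,V(x/r)+L_0y,\qquad g(x,y)=\frac{\bar\mu}2\|z\|^2+\gamma\delta r\nu\tanh(y/\nu)H(x/r).$$

The gradient of $f$ is $O(\gamma)$-Lipschitz, and $\partial_y\nabla f=0$. By Lemma E.1(b), for $a\le2$ the derivative $\partial_x^a\partial_y^b$ of the last term of $g$ has norm at most $C\gamma\delta r^{1-a}\nu^{1-b}$. Since $\nu^p=\delta\le r\le\nu$, this is $O(\gamma)$ in each of the cases

$$(a=2,\ b\le1),\qquad(a=1,\ b\le p+1),\qquad(a=0,\ b\le p+2).$$

These cover all derivatives in Definition 2.1. Conditions 2–4 therefore hold for small $\gamma$.

The lower-level solution satisfies

$$\bar\mu y^*+\gamma\delta r\operatorname{sech}^2(y^*/\nu)H(x/r)=0.$$

Thus $y^*(0)=0$ and $|y^*|\le\gamma\delta r/\bar\mu$. By Lemma E.1(a), the initial gap is $O(\gamma)$, which is at most $\Delta$. Hence $(f,g)\in\mathcal F_p$.

Implicit differentiation gives $\nabla y^*=-\vartheta(\gamma\delta/\bar\mu)\nabla H(x/r)$, where

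$$\vartheta=\frac{\bar\mu\operatorname{sech}^2(y^*/\nu)}{\partial_y^2g(x,y^*)}=1+O(\gamma\delta)\in[1/2,2].$$

So $\nabla\varphi(x)=\gamma'\delta\,[\nabla V(x/r)-\vartheta\eta\nabla H(x/r)]$. Lemma E.1(c) yields

$$x/r\text{ does not hold key }N\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge2\epsilon.\tag{11}$$

### F.2 The Sample Losses

Set $f(\cdot;\zeta)=f$. A sample $\zeta$ consists of a mask $\omega$ and, independently of it, independent signs $\xi^i_j$ with $\mathbb E\xi_j^i=\beta u_j^{n_i+1}$, for $i\le M$ and $j\le m$. Write $\bar\omega=\frac1m\sum_j\omega_j$. With $t^A$ and $t^B$ the rescaled coordinates of registers $A$ and $B$, define

$$\Psi_\zeta(x,y)=\tanh y\sum_{i=1}^M\Gamma_{n_i}\hat a_i,\qquad\hat a_i=\frac1m\sum_j\omega_j\xi^i_j\tanh t_j^B,$$

$$K_\zeta(x,y)=\bar\omega\Big(\log\cosh y+\frac1m\sum_j\log\cosh t_j^A\Big)+\frac1m\sum_j\omega_j\log\cosh t_j^B.$$

Then $\mathbb E\Psi_\zeta=\beta\tanh(y)H(x)$, and $\bar K=\mathbb EK_\zeta$ satisfies $0\preceq\nabla^2\bar K\preceq I$.

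**Lemma F.1.** For separated keys there is a numerical constant $C_*$ such that

$$-C_*\nabla^2K_\zeta\preceq\nabla^2\Psi_\zeta\preceq C_*\nabla^2K_\zeta,\qquad\|\nabla\Psi_\zeta\|+\|\nabla K_\zeta\|\le C_*\|\omega\|/\sqrt m.$$

*Proof.* Let primes denote derivatives along a direction $(\dot x,\dot y)$, and put

$$Q_y=\dot y^2\operatorname{sech}^2y,\qquad Q_A=\sum_j(\dot x_j^A)^2\operatorname{sech}^2t_j^A,\qquad Q_B=\sum_j\omega_j(\dot x^B_j)^2\operatorname{sech}^2t_j^B.$$

Then $K_\zeta''=\bar\omega(Q_y+Q_A)+Q_B$. At each point, at most one index $i$ contributes to $\Psi_\zeta$ and its first two derivatives. Cauchy–Schwarz and $|\tanh''|\le2\operatorname{sech}^2$ bound its three factors in absolute value as follows.

| Factor | Value | First derivative | Second derivative |
|---|---|---|---|
| $\tanh y$ | $1$ | $\sqrt{Q_y}$ | $2Q_y$ |
| $\Gamma_{n_i}$ | $1$ | $C\sqrt{Q_A}$ | $CQ_A$ |
| $\hat a_i$ | $\bar\omega$ | $\sqrt{\bar\omega Q_B}$ | $2Q_B$ |

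The product rule and the inequality $2\sqrt{ab}\le a+b$ give $|\Psi_\zeta''|\le C_*K_\zeta''$. Both gradients have norm $O(\bar\omega+\|\omega\|/\sqrt m)$, and $\bar\omega\le\|\omega\|/\sqrt m$. ∎

Now define

$$g(x,y;\zeta)=\frac{\bar\mu}2\|z\|^2+\frac{\gamma\delta r\nu}\beta\big[\Psi_\zeta+C_*K_\zeta-C_*\bar K\big](x/r,\,y/\nu).\tag{12}$$

Its mean is $g$. Since $r\le\nu$, its gradient noise is at most $C\gamma(\delta\nu/\beta)\max_\omega\|\omega\|/\sqrt m$. Here $\max_\omega\|\omega\|/\sqrt m$ equals $1$ for the dense mask and $\sqrt m/q$ for the sparse mask. In all four cases the noise is therefore $O(\gamma)$, and so at most $\sigma$.

In cases (b)–(d), the prefactor in (12) is $\gamma r^2$. The function $\Psi_\zeta+C_*K_\zeta$ is convex, and the term with $\bar K$ lowers the Hessian by at most $C_*\gamma I$. So $g(\cdot;\zeta)$ is $\mu$-strongly convex for small $\gamma$.

In case (b) we also have $K_\zeta=\bar K$ and $\|\nabla^2\Psi_\zeta\|\le C_*$. Hence $\|\nabla^2g(\cdot;\zeta)\|\le\bar\mu+C_*\gamma\le\rho$. Each oracle thus belongs to its stated class.

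### F.3 The Cost of Finding the Keys

Draw all keys independently and uniformly. The formulas above define an oracle even when the keys are not separated. Say that a query holds a key if its rescaled point $x/r$ does. Set

$$Q_0=\Big\lfloor\frac m{32\bar k\beta^2}\Big\rfloor,\qquad Q=MQ_0.$$

Then $Q$ has the order of the last column of the parameter table, and $Q\le\delta^{-6}$.

**Lemma F.2.** Consider any algorithm, assumed single-pass in case (c). With probability at least $0.9$, none of its first $Q$ queries holds key $N$.

*Proof.* Fix $i\le M$. The *$i$th truncated run* uses the same randomness as the true run, but its oracle replaces $\Gamma_n$ by zero for all $n>n_i$. The two oracles agree at every query that holds no key beyond $n_i$.

Since $\iota_{n_i}=0$, the truncated $V$ involves no key beyond $n_i$. The truncated run depends on $u=u^{n_i+1}$ only through the signs $\xi^i$. It is independent of all later keys.

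Let $t'$ be the index of its first query that holds key $n_i$, with $t'=\infty$ if there is none. Replies before $t'$ do not involve $\xi^i$. Let $\mathcal E_i$ be the event that one of its first $\min\{Q,t'+Q_0\}$ queries holds a key beyond $n_i$.

*Keys beyond $n_i+1$.* By Hoeffding's inequality, a point independent of a key of dimension $m'$ holds it with probability at most $e^{-9m'/32}$. These keys contribute at most $QNe^{-9m_0/32}$ to $\mathbb P(\mathcal E_i)$.

*The key $u$.* Let $\mathbb P_0$ be the law under which the signs $\xi^i$ are fair and independent of everything else. Under $\mathbb P_0$ the truncated run is independent of $u$. It holds $u$ within $Q$ queries with probability at most $Qe^{-9m/32}$.

We compare the two laws by exposing the randomness in order. Expose the keys and the algorithm's private randomness first. When a sample is first queried, expose its mask and its signs $\xi^1,\dots,\xi^{i-1}$. At each of the queries $t',\dots,t'+Q_0-1$, also expose the signs $\xi^i_j$ on the support of the queried sample's mask, unless they are already exposed. Stop just before query $\min\{Q,t'+Q_0\}$ is answered. The exposed data determine all the queries in $\mathcal E_i$, and their likelihood ratio is

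$$\Lambda=\prod_{\text{exposed }\xi^i_j}(1+\beta\xi_j^iu_j).$$

Under $\mathbb P_0$, each factor has conditional second moment $1+\beta^2$. In cases (a), (b) and (d), a query exposes at most $\bar k$ new signs, whichever sample it chooses.

In case (c), query $t'$ exposes at most one sign. Because the algorithm is single-pass, each later query either exposes nothing or uses a fresh sample, whose mask is independent of the past. It then multiplies $\Lambda^2$ by a factor of conditional mean at most $1+q\beta^2$.

In all cases, therefore,

$$\mathbb E_0\Lambda^2\le2e^{\bar k\beta^2Q_0}\le2e^{m/32}.$$

By Cauchy–Schwarz, the key $u$ contributes at most $\sqrt{2Q}\,e^{-m/8}$ to $\mathbb P(\mathcal E_i)$.

*Combining the stages.* The numbers $M$, $N$ and $Q$ are polynomial in $1/\delta$. Our choice of $m_0$ thus makes $\sum_i\mathbb P(\mathcal E_i)\le0.1$. Suppose that no $\mathcal E_i$ occurs.

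Let $T_i$ be the index of the first query of the true run that holds a key beyond $n_i$, and let $T_0=0$. Suppose $T_i\le Q$. The true run and the $i$th truncated run make the same first $T_i$ queries. Since $\mathcal E_i$ fails, $T_i>t'+Q_0$. Query $t'$ then belongs to the true run and holds key $n_i$, so $t'\ge T_{i-1}$. Thus $T_i>T_{i-1}+Q_0$.

If $T_M\le Q$, this applies to every $i$ and gives $T_M>MQ_0=Q$, a contradiction. Since $N>n_M$, the lemma follows. ∎

**Completing the proof.** Suppose an algorithm makes at most $Q/10$ calls in expectation on every valid instance. Append its output as a further query, repeated if necessary. Each of the following events has probability at most $0.1$:

- The keys are not separated. Hoeffding's inequality bounds this probability by $M^2e^{-m/200}$.
- The keys are separated and the algorithm makes at least $Q$ calls. This follows from Markov's inequality.
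- One of the first $Q$ queries holds key $N$. This is Lemma F.2.

With probability at least $0.7$, the instance is therefore valid and, by (11), $\|\nabla\varphi(\hat x)\|\ge2\epsilon$. Averaging over the keys gives a fixed valid instance with $\mathbb E\|\nabla\varphi(\hat x)\|\ge1.4\,\epsilon$. Every successful algorithm thus has cost greater than $Q/10$, which proves all four bounds. ∎
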